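\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sY}{\mathscr{Y}}

\begin{document}

\title[Averaging and filtering for McKean-Vlasov systems]{A short proof of strong averaging and filter approximation for dissipative multiscale McKean-Vlasov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit two theorems of Qiao and Wei on slow-fast McKean-Vlasov systems that involve the law of the fast component. The coefficients are Lipschitz, the slow diffusion coefficient is free of the fast component, the fast equation is dissipative in $L^{2p+2}$, and the initial values lie in $L^{2p+2}$. With the averaged drift as printed both theorems are false, as a linear example shows, so we use the drift identified by Hou, Li and Xie. We first prove that the slow component converges in $L^{2p+2}$, uniformly on bounded time intervals, with error $O(\sqrt{\e\log(1/\e)})$. The proof uses one coupling inequality and one martingale inequality. We then obtain the same error for the nonlinear filter, for bounded Lipschitz observation and test functions.
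\end{abstract}

\maketitle

\section{Introduction}

In a McKean-Vlasov stochastic differential equation (SDE) the coefficients involve the law of the solution. Such equations go back to McKean \cite{McK} and describe a typical member of a large interacting population. We refer to Sznitman \cite{Szn} for the Lipschitz theory and to Wang \cite{Wang} for ergodicity under dissipativity.

For systems with two time scales, the average principle of Khasminskii \cite{Kha} replaces the fast variable by its equilibrium. R\"ockner, Sun and Xie \cite{RSX} proved it for coefficients depending on the slow law, with strong order $1/3$, and with order $1/2$ under additional smoothness. Li, Wu and Xie \cite{LWX} admitted the fast law, but excluded the slow position from the fast equation.

Qiao and Wei \cite{QW} allowed both dependences. Their system, for $0\le t\le T$ and $0<\e\le1$, is
\begin{equation}\label{sys}
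\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,\sL_{X^\e_t},\tilde Z^\e_t,\sL_{Z^\e_t})\dif t+\sigma_1(X^\e_t,\sL_{X^\e_t})\dif B_t,\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,\sL_{X^\e_t},Z^\e_t,\sL_{Z^\e_t})\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,\sL_{X^\e_t},Z^\e_t,\sL_{Z^\e_t})\dif W_t,\\
\dif \tilde Z^\e_t&=\tfrac1\e b_2(X^\e_t,\sL_{X^\e_t},\tilde Z^\e_t,\sL_{Z^\e_t})\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,\sL_{X^\e_t},\tilde Z^\e_t,\sL_{Z^\e_t})\dif W_t,\\
X^\e_0&=\varrho,\qquad Z^\e_0=\xi,\qquad \tilde Z^\e_0=z_0.
\end{aligned}\right.
\end{equation}
Here $X^\e$ lives in $\mR^n$, the processes $Z^\e,\tilde Z^\e$ live in $\mR^m$, and $\sL$ denotes the law under $\mP$. The noises $B,W$ are Brownian motions of dimensions $n,m$ on a complete filtered space $(\Omega,\sF,(\sF_t),\mP)$, and they need not be independent. The variables $\varrho,\xi$ are $\sF_0$-measurable and $z_0\in\mR^m$. Theorem 3.1 of \cite{QW} asserts that $X^\e$ converges to an averaged process in $L^{2p}$, with order $1/4$ in $L^2$.

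That assertion needs a correction. Its averaged drift is obtained by freezing the slow position at a point, and Hou, Li and Xie \cite[Section 1.1]{HLX} observed that this gives the wrong limit. Example \ref{counter} confirms the failure under the exact hypotheses of \cite{QW}. We know three proofs of convergence to the right limit.
\begin{itemize}
\item Hou, Li and Xie \cite{HLX} treat irregular coefficients and nondegenerate noise. They use non-autonomous approximations and Kolmogorov equations on Wasserstein space.
\item Sheng, Wu and Yin \cite{SWY} treat Lipschitz, dissipative forward-backward systems with independent noises, under a stability condition, and reach the optimal order $1/2$ in $L^2$. They use a fibered Wasserstein distance, a lifted semigroup, a two-scale discretization and a Gordin decomposition.
\item Aleksian and Ottobre \cite{AO} treat constant diffusion coefficients and a bounded slow drift. They use time discretization and an ergodic theorem for a McKean-Vlasov equation with a random parameter.
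\end{itemize}

Averaging also reduces the dimension of filtering problems; see \cite{Kus,INPY}, and \cite{QZ} for McKean-Vlasov signals. In \cite{QW} one observes
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^th(X^\e_s,\sL_{X^\e_s})\dif s,
\end{equation}
with $V$ an $l$-dimensional $(\sF_t)$-Brownian motion independent of $B,W$. Theorem 3.3 of \cite{QW} asserts that the filter converges in $L^q$ for $p\ge8$ and $1\le q\le p/8$. It needs the same correction.

Our purpose is a short proof of both corrected theorems, with no additional hypothesis. It has three ingredients.

The first is a comparison of the fast component with a frozen process that \emph{starts in equilibrium}. The law of this process never moves, so it solves an ordinary SDE. Hence no nonlinear frozen dynamics has to be studied, and no lifted semigroup or Poisson equation appears. One differential inequality gives the averaged drift, its Lipschitz continuity, the moment bounds and the loss of memory.

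The second is to sum the averaging error along arithmetic progressions of times. Along each progression it is almost a martingale difference sequence. This replaces the piecewise frozen processes and covariance computations of Khasminskii's method, and it works directly in $L^{2p+2}$.

The third is an exact identity for the difference of the two filters, which makes negative moments of the unnormalized filter unnecessary.

The resulting error $\sqrt{\e\log(e/\e)}$ in $L^{2p+2}$ improves both the rate and the integrability claimed in \cite{QW}. In $L^2$ and for independent noises, the bound of \cite{SWY} is better by the logarithmic factor.

Several ideas are borrowed. The averaged drift is that of \cite{HLX}. Freezing a random variable instead of a point appears in \cite{SWY,AO}, the closest works to this one, and \cite{AO} also finds the equilibrium by a fixed point argument. Synchronous coupling is classical (see \cite{Wang}). Splitting a dependent sum into progressions is a familiar device for concentration inequalities \cite{Hoe,DAJJ}, and controlling sums through delayed conditional expectations is the idea behind mixingales \cite{McL}. What we add is the combination of these tools into a short argument.

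Section \ref{pre} fixes the notation and hypotheses, and Section \ref{main} contains the two theorems and the counterexample. Sections \ref{pf1} and \ref{pf2} give the proofs.

Constants $C$ may vary between occurrences. They depend only on the coefficients, $h$, $p$, $T$ and the $L^{2p+2}$ norms of the initial values, and never on $\e$.

\section{Notations and assumptions}\label{pre}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert-Schmidt norm and $\|\cdot\|_r$ for the norm of $L^r(\mP)$. For $r\ge2$, let $\cP_r$ be the space of probability measures with finite $r$-th moment. It is complete for the Wasserstein distance $\mW_r$ \cite[Theorem 6.18]{Vil}, and
\begin{equation}\label{wass}
\mW_2(\sL_\chi,\sL_{\chi'})\le\mW_r(\sL_\chi,\sL_{\chi'})\le\|\chi-\chi'\|_r .
\end{equation}
The two slow arguments are grouped as $\theta=(x,\mu)\in\mR^n\times\cP_2(\mR^n)$, with distance
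$$
d(\theta,\theta')=|x-x'|+\mW_2(\mu,\mu').
$$

We use three standard facts. First, $\mW_2^2$ is convex under mixtures \cite[Theorem 4.8]{Vil}: for probability kernels $\nu_a,\nu'_a$ and a probability measure $Q$,
\begin{equation}\label{convex}
\mW_2^2\Big(\int\nu_a\,Q(\dif a),\int\nu'_a\,Q(\dif a)\Big)\le\int\mW_2^2(\nu_a,\nu'_a)\,Q(\dif a).
\end{equation}
Second, by Picard iteration, an ordinary or McKean-Vlasov SDE with Lipschitz coefficients and initial value in $L^r$ has a unique strong solution, whose supremum over a bounded interval is in $L^r$ (cf. \cite{Szn,Wang}). Third, the Burkholder-Davis-Gundy and Minkowski inequalities give, for $r\ge 2$ and $0\le s\le t\le T$,
\begin{align}
\Big\|\sup_{s\le v\le t}\Big|\int_s^vf_u\dif u+\int_s^vG_u\dif B_u\Big|\Big\|_r^2&\le C\int_s^t\big(\|f_u\|_r^2+\|G_u\|_r^2\big)\dif u,\label{bdg}\\
\Big\|\max_j\Big|\sum_{k\le j}D_k\Big|\Big\|_r^2&\le C\sum_k\|D_k\|_r^2,\label{burk}
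\end{align}
whenever $f,G$ are progressively measurable and the partial sums of $(D_k)$ form a martingale.

\subsection{Assumptions}

Fix $p\ge0$ and put $r:=2p+2$.

\begin{itemize}
\item[$(\mathbf H^1)$] The maps $b_1,\sigma_1,b_2,\sigma_2$ are Lipschitz in all their arguments, the measures being compared in $\mW_2$. Moreover $\varrho,\xi\in L^r$.
\item[$(\mathbf H^2)$] There are $\beta_1>\beta_2\ge0$ such that, for all $\theta,z,z',\nu,\nu'$,
\begin{multline*}
2\langle z-z',b_2(\theta,z,\nu)-b_2(\theta,z',\nu')\rangle+(2p+1)\|\sigma_2(\theta,z,\nu)-\sigma_2(\theta,z',\nu')\|^2\\
\le-\beta_1|z-z'|^2+\beta_2\mW_2^2(\nu,\nu').
\end{multline*}
\item[$(\mathbf H_h)$] The map $h:\mR^n\times\cP_2(\mR^n)\to\mR^l$ is bounded and Lipschitz.
\end{itemize}

These are the hypotheses of \cite{QW}, except that there $p\ge1$ and $\beta_1-\beta_2>(4p+4)L$, where $L$ is the squared Lipschitz constant of $(b_2,\sigma_2)$.

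\begin{remark}\label{rem}
Put $\kappa=(\beta_1-\beta_2)/3$, $\alpha_1=\beta_1-\kappa$ and $\alpha_2=\beta_2+\kappa$, so that $\alpha_1-\alpha_2=\kappa>0$. Let
$$
\Gamma=2\langle z-z',b_2(\theta,z,\nu)-b_2(\theta',z',\nu')\rangle+(r-1)\|\sigma_2(\theta,z,\nu)-\sigma_2(\theta',z',\nu')\|^2,
$$
and abbreviate $a=|z-z'|$, $w=\mW_2(\nu,\nu')$, $d=d(\theta,\theta')$. Then
\begin{equation}\label{diss}
\tfrac r2a^{r-2}\Gamma\le-\alpha_1a^r+\alpha_2w^r+Cd^r .
\end{equation}
Indeed, replacing $\theta'$ by $\theta$ changes $\Gamma$ by at most $Cd(a+w+d)$, so
$$
\Gamma\le-\beta_1a^2+\beta_2w^2+Cd(a+w+d).
$$
Multiply by $\frac r2a^{r-2}$ and use Young's inequality. Since $\frac r2a^{r-2}w^2\le\frac{r-2}2a^r+w^r$ and $\beta_2<\beta_1$, the first two terms contribute at most $-\beta_1a^r+\beta_2w^r$. The last contributes at most $\kappa(a^r+w^r)+Cd^r$.

Note also that the assumptions remain true with $p=0$. So whatever we prove for the exponent $r$ holds for the exponent $2$ as well.
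\end{remark}

\section{Main results}\label{main}

\subsection{The average principle}

Freeze both $\theta=(x,\mu)$ and $\nu\in\cP_2(\mR^m)$ in the fast equation. This leaves the ordinary SDE
\begin{equation}\label{frozen}
\dif U_t=b_2(\theta,U_t,\nu)\dif t+\sigma_2(\theta,U_t,\nu)\dif W_t .
\end{equation}
Lemma \ref{inv} shows that it has a unique invariant probability measure $\eta^{\theta,\nu}=\eta^{x,\mu,\nu}$, and that for each $\mu$ exactly one $\bar\nu^\mu\in\cP_2(\mR^m)$ satisfies
\begin{equation}\label{fix}
\bar\nu^\mu=\int_{\mR^n}\eta^{x,\mu,\bar\nu^\mu}\,\mu(\dif x).
\end{equation}
Define
$$
\bar\eta^\theta:=\eta^{\theta,\bar\nu^\mu},\qquad \bar b_1(\theta):=\int_{\mR^m}b_1(\theta,z,\bar\nu^\mu)\,\bar\eta^\theta(\dif z).
$$
By the same lemma $\bar b_1$ is Lipschitz. Hence the average equation
\begin{equation}\label{avg}
\dif\bar X_t=\bar b_1(\bar X_t,\sL_{\bar X_t})\dif t+\sigma_1(\bar X_t,\sL_{\bar X_t})\dif B_t,\qquad\bar X_0=\varrho,
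\end{equation}
has a unique strong solution. Set $\omega_\e:=\sqrt{\e\log(e/\e)}\in(0,1]$.

\begin{theorem}\label{thm1}
Assume $(\mathbf H^1)$ and $(\mathbf H^2)$ for some $p\ge0$, and let $\bar X$ solve \eqref{avg}. Then, for $0<\e\le1$,
\begin{equation}\label{rate}
\Big\|\sup_{0\le t\le T}|X^\e_t-\bar X_t|\Big\|_{2p+2}\le C\omega_\e .
\end{equation}
Consequently, for $p\ge1$ and every $0<\gamma<1$,
\begin{equation}\label{old}
\lim_{\e\to0}\mE\sup_{0\le t\le T}|X^\e_t-\bar X_t|^{2p}=0,\qquad
\mE\sup_{0\le t\le T}|X^\e_t-\bar X_t|^2\le C(\e^{1-\gamma}+\e^{2\gamma}+\e^\gamma).
\end{equation}
\end{theorem}

We prove this in Section \ref{pf1}.

\begin{remark}\label{compare}
In \cite{QW}, \eqref{old} is stated for the solution $\hat X$ of \eqref{avg} with $\bar b_1$ replaced by
$$
\hat b_1(\theta)=\int b_1(\theta,z,\hat\eta^\theta)\,\hat\eta^\theta(\dif z).
$$
Here $\hat\eta^\theta$ is the invariant law of the McKean-Vlasov equation obtained by freezing $\theta$ alone, that is, the fixed point of $\nu\mapsto\eta^{\theta,\nu}$. Compared with \eqref{fix}, the integration over $x$ is missing.

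The definitions show that $\hat b_1=\bar b_1$ if $b_2,\sigma_2$ do not depend on $x$, or if $b_1,b_2,\sigma_2$ do not depend on $\nu$. In general, by Theorem \ref{thm1} and uniqueness of limits, the printed statement holds for given data if and only if $\hat X=\bar X$. Thus Theorem \ref{thm1} contains every case in which it is true.
\end{remark}

\begin{example}\label{counter}
The following system makes concrete an observation in \cite[Remark 1.1]{HLX}. Let $n=m=1$, $\varrho=\xi=z_0=0$, $0<k<1/(8p+8)$, and
$$
b_1(x,\mu,z,\nu)=\int y\,\nu(\dif y),\qquad b_2(x,\mu,z,\nu)=k(x-z),\qquad\sigma_1=\sigma_2=1 .
$$
All hypotheses of \cite{QW} hold, with $L=2k^2$, $\beta_1=2k$ and $\beta_2=k$. The pair $(\mE X^\e_t,\mE Z^\e_t)$ solves a homogeneous linear differential equation and starts at zero, so it vanishes. Hence $X^\e=B$ for every $\e$.

Here $\eta^{x,\mu,\nu}=N(x,\frac1{2k})$. This gives $\bar b_1(x,\mu)=\int y\,\mu(\dif y)$ and $\bar X=B$, as it should. But $\hat b_1(x,\mu)=x$, so $\hat X_t=\int_0^te^{t-s}\dif B_s$ and
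$$
\mE|X^\e_T-\hat X_T|^2=\int_0^T(e^s-1)^2\dif s>0\quad\text{for all }\e .
$$
The error in \cite{QW} occurs in Step 2 of the proof of Lemma 4.8. After conditioning, the slow variable is replaced by a constant also inside the law of the fast variable, although that law is unconditional.
\end{example}

\subsection{The approximation of the filter}

Write $\theta_t=(X^\e_t,\sL_{X^\e_t})$ and $\bar\theta_t=(\bar X_t,\sL_{\bar X_t})$. Let $\sY_t$ be the completed $\sigma$-field generated by the observation \eqref{obs} up to time $t$. Put
\begin{align*}
\Lambda^\e_t&=\exp\Big\{\int_0^t\langle h(\theta_s),\dif Y^\e_s\rangle-\frac12\int_0^t|h(\theta_s)|^2\dif s\Big\},\\
\Lambda^0_t&=\exp\Big\{\int_0^t\langle h(\bar\theta_s),\dif Y^\e_s\rangle-\frac12\int_0^t|h(\bar\theta_s)|^2\dif s\Big\}.
\end{align*}
Since $h$ is bounded, $1/\Lambda^\e$ is a $\mP$-martingale, and $\dif\mP^\e=(\Lambda^\e_T)^{-1}\dif\mP$ defines a probability measure. As in \cite{QW}, the filter and the averaged filter are
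$$
\pi^\e_t(F)=\mE[F(\theta_t)\mid\sY_t],\qquad
\pi^0_t(F)=\frac{\mE^{\mP^\e}[F(\bar\theta_t)\Lambda^0_t\mid\sY_t]}{\mE^{\mP^\e}[\Lambda^0_t\mid\sY_t]}.
$$

\begin{theorem}\label{thm2}
Assume $(\mathbf H^1)$ and $(\mathbf H^2)$ for some $p\ge0$, and $(\mathbf H_h)$. For every bounded Lipschitz function $F$ on $\mR^n\times\cP_2(\mR^n)$, every $t\in[0,T]$ and $0<\e\le1$,
$$
\|\pi^\e_t(F)-\pi^0_t(F)\|_{2p+2}\le C\big(\|F\|_\infty+\mathrm{Lip}(F)\big)\,\omega_\e .
$$
Moreover, $\lim_{\e\to0}\mE|\pi^\e_t(F)-\pi^0_t(F)|^q=0$ for every $1\le q<\infty$.
\end{theorem}

We prove this in Section \ref{pf2}. Again $\bar X$ cannot be replaced by $\hat X$. In Example \ref{counter}, with $h=0$ and $F(x,\mu)=\cos x$, the two filters would be $e^{-t/2}$ and $\exp\{-(e^{2t}-1)/4\}$ for all $\e$.

\section{Proof of Theorem \ref{thm1}}\label{pf1}

Subsection \ref{s1} compares two solutions of the fast equation. Subsection \ref{s2} applies this comparison to the frozen equation, and Subsection \ref{s3} bounds the averaging error. We assume $(\mathbf H^1)$ and $(\mathbf H^2)$ throughout, drop the superscript $\e$, and put $c:=\kappa/r$.

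\subsection{An estimate for the fast equation}\label{s1}

On any filtered probability space and any compact time interval, call $U$ a \emph{fast process with input} $(\vartheta_t,\nu_t)$ if its initial value is in $L^r$ and
$$
\dif U_t=\tfrac1\e b_2(\vartheta_t,U_t,\nu_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(\vartheta_t,U_t,\nu_t)\dif W_t .
$$
Here $\vartheta_t=(x_t,\mu_t)$, the process $x$ is continuous and adapted with $\sup_t|x_t|\in L^r$, and $\mu_t,\nu_t$ are deterministic continuous curves in $\cP_2$. Linear growth gives $\sup_t|U_t|\in L^r$. For instance, $Z$ and $\tilde Z$ are fast processes with the same input $(\theta_t,\sL_{Z_t})$.

\begin{lemma}\label{couple}
Let $U,U'$ be fast processes driven by the same $W$, with inputs $(\vartheta_t,\nu_t)$ and $(\vartheta'_t,\nu'_t)$. Then $u(t)=\mE|U_t-U'_t|^r$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{key}
\e\dot u(t)\le-\alpha_1u(t)+\alpha_2\mW_2^r(\nu_t,\nu'_t)+C\,\mE\, d(\vartheta_t,\vartheta'_t)^r .
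\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $|U_t-U'_t|^r$ is at most $\e^{-1}$ times the left side of \eqref{diss}. The local martingale part is a martingale, because the square root of its bracket is bounded by a multiple of the integrable variable $\sup_t(1+|U_t|+|U'_t|+|x_t|+|x'_t|)^r$. Take expectations and apply \eqref{diss}.
\end{proof}

\subsection{Estimates for the frozen equation}\label{s2}

\begin{lemma}\label{inv}
Equation \eqref{frozen} has a unique invariant probability measure $\eta^{\theta,\nu}$, which lies in $\cP_r$. Equation \eqref{fix} has a unique solution in $\cP_2$. The maps $\mu\mapsto\bar\nu^\mu\in(\cP_2,\mW_2)$, $\theta\mapsto\bar\eta^\theta\in(\cP_r,\mW_r)$ and $\bar b_1$ are Lipschitz.
\end{lemma}

\begin{proof}
We use \eqref{key} with $\e=1$ and constant deterministic inputs. For equal inputs it shows that the transition operator of \eqref{frozen} at time $t>0$ contracts $(\cP_r,\mW_r)$ by the factor $e^{-\alpha_1t/r}$. These contractions commute, so they have a common fixed point $\eta^{\theta,\nu}$. It attracts every Dirac mass, so there is no other invariant probability measure.

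For different inputs, start both processes in their invariant laws. Then $\mW_r^r(\eta^{\theta,\nu},\eta^{\theta',\nu'})\le u(t)$ for all $t$. Integrating \eqref{key} and letting $t\to\infty$ gives
\begin{equation}\label{lip}
\mW_r^r(\eta^{\theta,\nu},\eta^{\theta',\nu'})\le\frac{\alpha_2}{\alpha_1}\mW_2^r(\nu,\nu')+Cd(\theta,\theta')^r .
\end{equation}
By Remark \ref{rem} this also holds with exponent $2$. In particular $x\mapsto\eta^{x,\mu,\nu}$ is Lipschitz, so $\Phi_\mu(\nu):=\int\eta^{x,\mu,\nu}\mu(\dif x)$ belongs to $\cP_2$. Applying \eqref{convex} with an optimal coupling $Q$ of $\mu$ and $\mu'$, we find
$$
\mW_2^2\big(\Phi_\mu(\nu),\Phi_{\mu'}(\nu')\big)\le\frac{\alpha_2}{\alpha_1}\mW_2^2(\nu,\nu')+C\mW_2^2(\mu,\mu').
$$
As $\alpha_2<\alpha_1$, the map $\Phi_\mu$ has a unique fixed point $\bar\nu^\mu$, and $\mW_2(\bar\nu^\mu,\bar\nu^{\mu'})\le C\mW_2(\mu,\mu')$. Then \eqref{lip} shows that $\bar\eta^\theta$ is Lipschitz. Finally, by $(\mathbf H^1)$,
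\[
|\bar b_1(\theta)-\bar b_1(\theta')|\le C\big(d(\theta,\theta')+\mW_2(\bar\eta^\theta,\bar\eta^{\theta'})+\mW_2(\bar\nu^\mu,\bar\nu^{\mu'})\big)\le Cd(\theta,\theta').\qedhere
\]
\end{proof}

The next lemma is the main step. It couples the fast components with a frozen process in equilibrium.

\begin{lemma}\label{stat}
Let $s\in[0,T]$, let $\chi\in L^r$ be an $\sF_s$-measurable random vector in $\mR^n$ with law $\mu$, and put $\vartheta=(\chi,\mu)$. On an extension of the probability space there is a process $\zeta$ such that, for each $t\in[s,T]$, the conditional law of $\zeta_t$ given $\sF_s$ is $\bar\eta^\vartheta$, and
\begin{multline}\label{track}
\|Z_t-\zeta_t\|_r+\|\tilde Z_t-\zeta_t\|_r+\mW_2(\sL_{Z_t},\bar\nu^\mu)\\
\le Ce^{-c(t-s)/\e}\big(1+\|Z_s\|_r+\|\chi\|_r\big)+C\sup_{s\le v\le t}\|X_v-\chi\|_r .
\end{multline}
\end{lemma}

\begin{proof}
Adjoin a uniform variable independent of $\sF$, and use it to draw $\zeta_s$ with conditional law $\bar\eta^\vartheta$ given $\sF_s$. Since $\bar\eta^\theta$ is Lipschitz for $\mW_r$, we have $\|\zeta_s\|_r\le C(1+\|\chi\|_r)$. In the filtration enlarged by the uniform variable, $W$ is still a Brownian motion. Let $\zeta$ be the fast process on $[s,T]$ started from $\zeta_s$ with the constant input $(\vartheta,\bar\nu^\mu)$.

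Given $\sF_s$, this input is deterministic and $W_{s+\cdot}-W_s$ is a Brownian motion independent of $\zeta_s$. So, conditionally, $\zeta$ is a time-rescaled solution of the ordinary SDE \eqref{frozen} started in its invariant law. Thus $\zeta_t$ has conditional law $\bar\eta^\vartheta$ for every $t\ge s$. Taking expectations and using \eqref{fix}, we obtain
$$
\sL_{\zeta_t}=\int\bar\eta^{(x,\mu)}\mu(\dif x)=\bar\nu^\mu .
$$
By \eqref{wass}, the function $u(t)=\mE|Z_t-\zeta_t|^r$ therefore dominates $\mW_2^r(\sL_{Z_t},\bar\nu^\mu)$. Also $\|d(\theta_t,\vartheta)\|_r\le2\|X_t-\chi\|_r$. So \eqref{key} becomes
$$
\e\dot u(t)\le-\kappa u(t)+C\|X_t-\chi\|_r^r .
$$
Integrating and taking $r$-th roots bounds the first and third terms in \eqref{track}. For the second term, recall that $Z$ and $\tilde Z$ have the same input, so that \eqref{key} gives $\|Z_t-\tilde Z_t\|_r\le e^{-ct/\e}\|\xi-z_0\|_r$.
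\end{proof}

\subsection{Estimates for the averaging error}\label{s3}

The slow drift differs from the averaged drift by the continuous adapted process
$$
g_t:=b_1(\theta_t,\tilde Z_t,\sL_{Z_t})-\bar b_1(\theta_t).
$$

\begin{lemma}\label{mix}
For $0\le s\le t\le T$,
$$
\big\|\mE[g_t\mid\sF_s]\big\|_r\le C\big(e^{-c(t-s)/\e}+\sqrt{t-s}\,\big).
$$
In particular, taking $s=t$, we have $\|g_t\|_r\le C$.
\end{lemma}

\begin{proof}
First apply Lemma \ref{stat} with $s=0$ and $\chi=0$. Then $\zeta_t$ has a fixed law in $\cP_r$, so
$$
\|Z_t\|_r+\|\tilde Z_t\|_r\le C\big(1+\sup_{v\le t}\|X_v\|_r\big).
$$
With \eqref{bdg} and the linear growth of $b_1,\sigma_1$, this gives
$$
\|X_t-X_s\|_r^2\le C\int_s^t\big(1+\sup_{v\le u}\|X_v\|_r^2\big)\dif u,\qquad 0\le s\le t\le T.
$$
For $s=0$, Gronwall's inequality bounds $\|X_t\|_r$. The last two displays then yield
\begin{equation}\label{mom}
\|X_t\|_r+\|Z_t\|_r\le C,\qquad\|X_t-X_s\|_r\le C\sqrt{t-s}.
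\end{equation}

Now apply Lemma \ref{stat} at time $s$ with $\chi=X_s$, so that $\mu=\sL_{X_s}$ and $\vartheta=\theta_s$. By the definition of $\bar b_1$, the variable $g^\circ_t=b_1(\theta_s,\zeta_t,\bar\nu^\mu)-\bar b_1(\theta_s)$ satisfies $\mE[g^\circ_t\mid\sF_s]=0$. Since $b_1$ and $\bar b_1$ are Lipschitz,
$$
\big\|\mE[g_t\mid\sF_s]\big\|_r\le\|g_t-g^\circ_t\|_r\le C\big(\|X_t-X_s\|_r+\|\tilde Z_t-\zeta_t\|_r+\mW_2(\sL_{Z_t},\bar\nu^\mu)\big).
$$
The claim follows from \eqref{track} and \eqref{mom}.
\end{proof}

\begin{lemma}\label{int}
We have $\big\|\sup_{t\le T}\big|\int_0^tg_s\dif s\big|\big\|_r\le C\omega_\e$.
\end{lemma}

\begin{proof}
Take $\delta=\omega_\e^2/c$. Then $\delta\le1/c$ and $e^{-c\delta/\e}=\e/e\le\omega_\e$, so Lemma \ref{mix} gives
\begin{equation}\label{bias}
\big\|\mE[g_t\mid\sF_{t-\delta}]\big\|_r\le C\omega_\e,\qquad\delta\le t\le T .
\end{equation}
Sorting the times by their residue modulo $\delta$, we have
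$$
\int_0^tg_s\dif s=\int_0^\delta S_v(t)\,\dif v,\qquad S_v(t):=\sum_{k\ge0:\ v+k\delta\le t}g_{v+k\delta}.
$$
Fix $v\in[0,\delta)$ and consider the times $t_k=v+k\delta$ that lie in $[0,T]$. Put $D_0=g_{t_0}$ and $D_k=g_{t_k}-\mE[g_{t_k}\mid\sF_{t_{k-1}}]$ for $k\ge1$. There are at most $1+T/\delta$ of these variables, they are bounded in $L^r$, and their partial sums form a martingale. Apply \eqref{burk} to them, and \eqref{bias} to the at most $T/\delta$ conditional expectations that were subtracted. This gives
$$
\Big\|\sup_{t\le T}|S_v(t)|\Big\|_r\le C\sqrt{1+T/\delta}+C\omega_\e T/\delta .
$$
Integrating over $v$ by Minkowski's inequality, we get the bound $C\sqrt{\delta(\delta+T)}+CT\omega_\e\le C\omega_\e$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Subtracting \eqref{avg} from the slow equation gives
$$
X_t-\bar X_t=\int_0^tg_s\dif s+\int_0^t\big(\bar b_1(\theta_s)-\bar b_1(\bar\theta_s)\big)\dif s+\int_0^t\big(\sigma_1(\theta_s)-\sigma_1(\bar\theta_s)\big)\dif B_s .
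$$
The function $\phi(t)=\|\sup_{s\le t}|X_s-\bar X_s|\|_r^2$ is finite. Lemma \ref{int}, \eqref{wass}, \eqref{bdg} and the Lipschitz continuity of $\bar b_1,\sigma_1$ imply
$$
\phi(t)\le C\omega_\e^2+C\int_0^t\phi(s)\dif s .
$$
Gronwall's inequality proves \eqref{rate}. Finally \eqref{old} follows from H\"older's inequality, because $\omega_\e^2\le2\sqrt\e\le\e^{1-\gamma}+\e^\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{pf2}

We work under $\mP$ and compare the two filters through the ratio $R_t:=\Lambda^0_t/\Lambda^\e_t$.

\begin{lemma}\label{ratio}
Under the hypotheses of Theorem \ref{thm2}, $\|R_t-1\|_r\le C\omega_\e$ for $t\in[0,T]$.
\end{lemma}

\begin{proof}
The process $H_s=h(\bar\theta_s)-h(\theta_s)$ is bounded, and $\|H_s\|_r\le C\omega_\e$ by Theorem \ref{thm1}. Substituting \eqref{obs} in the definitions gives
$$
R_t=\exp\Big\{\int_0^t\langle H_s,\dif V_s\rangle-\frac12\int_0^t|H_s|^2\dif s\Big\}=1+\int_0^tR_s\langle H_s,\dif V_s\rangle .
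$$
In particular $\sup_{t\le T}\|R_t\|_r<\infty$. Since $|R_sH_s|\le C|R_s-1|+|H_s|$, inequality \eqref{bdg} for $V$ yields
$$
\|R_t-1\|_r^2\le C\omega_\e^2+C\int_0^t\|R_s-1\|_r^2\dif s .
$$
Now apply Gronwall's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
On $\sF_t$ the density of $\mP^\e$ with respect to $\mP$ is $1/\Lambda^\e_t$. Bayes' formula, applied to the numerator and the denominator of $\pi^0_t(F)$, gives
$$
\pi^0_t(F)=\frac{\mE[F(\bar\theta_t)R_t\mid\sY_t]}{\mE[R_t\mid\sY_t]} .
$$
Hence $|\pi^0_t(F)|\le\|F\|_\infty$ and $\mE[(F(\bar\theta_t)-\pi^0_t(F))R_t\mid\sY_t]=0$. It follows that
$$
\pi^\e_t(F)-\pi^0_t(F)=\mE\Big[F(\theta_t)-F(\bar\theta_t)+\big(F(\bar\theta_t)-\pi^0_t(F)\big)(1-R_t)\Bigm|\sY_t\Big],
$$
and therefore
$$
\|\pi^\e_t(F)-\pi^0_t(F)\|_r\le2\,\mathrm{Lip}(F)\,\|X^\e_t-\bar X_t\|_r+2\|F\|_\infty\|R_t-1\|_r .
$$
Theorem \ref{thm1} and Lemma \ref{ratio} give the stated rate. Convergence in every $L^q$ follows because $|\pi^\e_t(F)-\pi^0_t(F)|\le2\|F\|_\infty$.
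\end{proof}

\end{document}
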